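\documentclass[a4paper]{article}
\usepackage[authoryear]{natbib}
\usepackage[left=3.4cm,right=3.4cm,top=3cm,bottom=3cm]{geometry}
\usepackage{lmodern,mathtools,amssymb,amsthm,enumitem,mdframed}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newlist{steps}{enumerate}{1}
\setlist[steps]{wide=0pt,label=\textbf{Step~\arabic*:}}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\Im}{\operatorname{Im}}
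\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Vmax}{V_{\max}}

\title{A sharp trade-off between the Lebesgue constant\\ and the variance of regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two quantities govern the uniform error of a linear regression estimator. Its
Lebesgue constant amplifies the misspecification of the model, and its variance
measures the effect of the noise. Minimal projections optimize the first and
optimal designs the second. We ask whether one estimator can be good at both.

Let $\lambda$ be the smallest Lebesgue constant that a model space admits. With
$V>1$ times as many observations, the covariance of any least squares design can
be matched by an estimator with Lebesgue constant at most
$9\lambda e^{c(V)\lambda}$, whatever the dimension. Here
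\[
 c(V)=\frac{\pi}{4}\min_\theta\frac{\theta}{\sqrt{V\sin^2\theta-1}},
\]
and we prove that this rate is exact in the worst case as $\lambda\to\infty$,
even for $G$-optimal designs. The upper bound has a finite sample version for
generalized least squares with correlated noise.

If only the maximal prediction variance matters, the conflict persists. In
dimension $m$, the factor that must be lost in one of the two error terms is
$m^{1/4}$ in the worst case, up to logarithms.
\end{abstract}

{\setcounter{tocdepth}{1}\hypersetup{hidelinks}\tableofcontents}

\section*{Introduction}

\citet{benning} analyzes regression onto an $m$-dimensional space of functions
by splitting the error in two. The approximation error is the best approximation
error multiplied by a Lebesgue constant, and the stochastic error is controlled
by the covariance of the estimator. His notion of a regression operator includes
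every linear estimator that takes values in the model space and reproduces it.
For piecewise constant, trigonometric and algebraic models, he exhibits a single
least squares design that is close to optimal for both errors. He also remarks
that correlated noise sets the two errors against each other.

This suggests a more basic question. Suppose that the noise is white, and that we
may choose both the evaluation points and the regression operator. \emph{Is there
always an operator with nearly minimal Lebesgue constant and nearly minimal
variance? If not, how much of one must be paid for the other?}

\paragraph*{Our contributions.}
The answer to the first question is no, and we determine the worst-case price.
Write $\lambda$ for the infimum of the Lebesgue constants over all regression
operators of the model space. We
\begin{itemize}[nosep]
\item show that the covariance of least squares can be attained, up to any factor
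$V>1$, with Lebesgue constant at most $9\lambda e^{c(V)\lambda}$, and that the
explicit constant $c(V)$ cannot be lowered (Thm.~\ref{thm:main});
\item give a finite sample construction that stabilizes any generalized least
squares estimator by means of additional observations (Thm.~\ref{thm:gls});
\item prove that on an explicit space with $2m$ points, every regression operator
either has Lebesgue constant at least $\sqrt m$ or inflates the maximal variance
by $\lambda^2$, up to logarithmic factors (Thm.~\ref{thm:max}). This leads to
the $m^{1/4}$ law of Corollary~\ref{cor:quarter}.
\end{itemize}
The lower bounds extend to nonlinear estimators whose bias satisfies a Lebesgue
inequality (Prop.~\ref{prop:nonlinear}). The exact rate $c(V)$ concerns the full
covariance. For the maximal variance a gap remains, which we describe in
Remark~\ref{rem:gap}.

\paragraph*{Related work.}
The two ends of the trade-off are classical. Least squares with the design of
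\citet{kw} has the smallest possible maximal variance and Lebesgue constant at
most $\sqrt m$. This is used by \citet{lsw} for misspecified bandits and by
\citet{kpuu} for sampling projections. At the other end, the change of density of
\citet{lewis} implements a minimal projection at a cost of $\lambda^2$ in the
maximal variance. For general model spaces and a variance within a fixed factor
of the optimum, we know of no earlier bound of smaller order than $\sqrt m$, and
of no lower bound that separates the two goals.

The closest recent work is that of \citet{maran}. They show that the Lebesgue
constant $\Lambda$ of least squares survives a change of density of relative size
below $1/\Lambda$, whereas larger changes can make it exponential in the
dimension (their Prop.~4 and Thm.~5). Their remedy uses auxiliary features and
returns functions outside the model space. Our estimator stays in the model
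space, and our lower bounds cover all designs and all regression operators.
Balancing bias against variance goes back to \citet{box}. For a single linear
functional it is well understood \citep{sacks,donoho}, but those results do not
fit the separate estimates together into one element of the model.

Our proofs borrow several ideas. The placement of the additional observations is
a change of density in the spirit of \citet{jj}. The estimator is a spectral
filter, as in accelerated Landweber iteration \citep{hanke}, and we tune it with a
conformal map, as \citet{hale} do for quadrature. Lemma~\ref{lem:entire} follows
the interpolation proofs of Bernstein's inequality \citep[Ch.~11]{boas}. The lower
bound exploits the invisible spectrum of convolution algebras \citep{nikolski}.
A reduction of linear estimation to an extremal problem for holomorphic functions
was used in population recovery by \citet{psw}.

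\paragraph*{Reader's guide.}
Section~\ref{sec:setting} defines the quantities we compare, and
Section~\ref{sec:main} states the main theorem. Section~\ref{sec:upper} describes
the estimator and the extremal problem that determines $c(V)$.
Section~\ref{sec:cube} introduces the model spaces used in the lower bounds and
treats the maximal variance. The proofs are in Appendix~\ref{sec:proofs}.

\section{Regression operators and their variance}\label{sec:setting}

Let $\X$ be a compact Hausdorff space, possibly finite, and let
$\Phi\subseteq C(\X;\R)$ be a model space of dimension $m\ge1$. We fix a basis
$\phi=(\phi_1,\dots,\phi_m)^\T$ and identify functions in $\Phi$ with their
coefficient vectors. The data are $y_i=f(x_i)+\xi_i$ for $i=1,\dots,n$, where
points may be repeated. Unless stated otherwise the noise is \emph{white}, that
is centered, uncorrelated and of unit variance. We write
$f(X)=(f(x_1),\dots,f(x_n))^\T$.

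\begin{definition}[Regression operator]
A \emph{regression operator} at $x_1,\dots,x_n$ is a linear map
$L\colon\R^n\to\Phi$ with $L\varphi(X)=\varphi$ for all $\varphi\in\Phi$. Its
\emph{Lagrange function} $\ell\colon\X\to\R^n$ is given by
$(Ly)(x)=\ell(x)^\T y$. The \emph{Lebesgue constant} of $L$ and the
\emph{projection constant} of $\Phi$ are
\[
 \Lambda(L)\coloneqq\sup_{x\in\X}\abs{\ell(x)}_1
 \qquad\text{and}\qquad
 \lambda(\Phi)\coloneqq\inf_L\Lambda(L),
\]
where the infimum runs over all $n$, all points and all regression operators.
\end{definition}

Thus $\Lambda(L)$ is the norm of $L$ from $(\R^n,\abs{\cdot}_\infty)$ to
$(\Phi,\norm{\cdot}_\infty)$. With
$\mathcal E_\Phi[f]\coloneqq\inf_{\varphi\in\Phi}\norm{f-\varphi}_\infty$,
Lebesgue's lemma gives
\[
 \abs{(Ly)(x)-f(x)}\le(1+\Lambda(L))\,\mathcal E_\Phi[f]+\abs{\ell(x)^\T\xi}.
\]
Viewed as an $m\times n$ matrix, $L$ produces coefficients with covariance
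$LL^\T$.

A \emph{design} is a finitely supported probability measure $\mu$ on $\X$ whose
Gram matrix $G_\mu=\int\phi\phi^\T d\mu$ is invertible. Least squares with $n$
observations, allocated in proportion to $\mu$, has covariance $G_\mu^{-1}/n$.

\begin{definition}[Variance inflation]
For a regression operator $L$ with $n$ observations, let
\[
 V_\mu(L)\coloneqq\min\{V: n\,LL^\T\preceq V G_\mu^{-1}\}
 \qquad\text{and}\qquad
 \Vmax(L)\coloneqq\frac nm\sup_{x\in\X}\abs{\ell(x)}_2^2.
\]
\end{definition}

So $V_\mu(L)\le V$ means that $L$ estimates every linear functional of the model
at least as precisely as least squares with design $\mu$ does from $n/V$
observations. This is the order used in the Gauss--Markov theorem. The
normalization of $\Vmax$ comes from the following result.

\begin{theorem}[{\citealp{kw}; see also \citealp[Prop.~9]{kpuu}}]
There is a design $\mu$ with $\sup_{x}\phi(x)^\T G_\mu^{-1}\phi(x)=m$. Any such
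design is called \emph{$G$-optimal}.
\end{theorem}

\begin{remark}[The least squares benchmark]\label{rem:benchmark}
The matrix with rows $\ell(x_i)^\T$ is a projection of rank $m$. Hence
$\sum_i\abs{\ell(x_i)}_2^2\ge m$, and for $G$-optimal $\mu$ we have
\[
 1\le\Vmax(L)\le V_\mu(L).
\]
Now observe each support point $x$ of this design $\lceil k\mu(x)\rceil$ times
and apply the $L^2(\mu)$-projection to the averages. The resulting operator has
$LL^\T\preceq G_\mu^{-1}/k$, so $V_\mu(L)\to1$ as $k\to\infty$. By
Cauchy--Schwarz it has $\Lambda(L)\le\sqrt m$.
\end{remark}

\section{The exact rate of the trade-off}\label{sec:main}

For $\lambda\ge1$ and $V>1$, the worst-case price of a variance inflation of at
most $V$ is
\[
 F(\lambda,V)\coloneqq\sup_{\Phi:\,\lambda(\Phi)\le\lambda}\;\sup_\mu\;
 \inf\{\Lambda(L):V_\mu(L)\le V\}.
\]
The first supremum includes all domains and all dimensions. Let
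$F_G(\lambda,V)\le F(\lambda,V)$ be the same quantity with $\mu$ restricted to
$G$-optimal designs. For $\alpha\in[0,1]$ put
$\tau(\alpha)\coloneqq\arcsin(\sqrt\alpha)/\sqrt\alpha\in[1,\frac\pi2]$, with
$\tau(0)\coloneqq1$, and define
\begin{equation}\label{eq:c}
 c(V)\coloneqq\frac\pi4\min_{1\le a<V}\frac{\tau(1/a)}{\sqrt{V-a}}
 =\frac\pi4\min_{\arcsin(V^{-1/2})<\theta\le\frac\pi2}\;
 \frac{\theta}{\sqrt{V\sin^2\theta-1}}.
\end{equation}

\begin{mdframed}
\begin{theorem}[Exact exponential rate]\label{thm:main}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item \textbf{Upper bound.} Let $\lambda(\Phi)\le\lambda$, let $\mu$ be a design
and let $V>1$. For all sufficiently large $n$ there is a regression operator $L$
with $n$ observations such that
\[
 V_\mu(L)\le V\qquad\text{and}\qquad\Lambda(L)\le9\lambda\,e^{c(V)\lambda}.
\]
\item \textbf{Lower bound.} For every $\epsilon>0$ there is $C_\epsilon$ such
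that
\[
 F_G(\lambda,V)\ge\lambda\,e^{(1-\epsilon)c(V)\lambda}
 \qquad\text{whenever } V>1\text{ and }\lambda\ge C_\epsilon\sqrt V.
\]
\end{enumerate}
In particular, as $\lambda/\sqrt V\to\infty$,
\[
 \ln\frac{F(\lambda,V)}\lambda\sim\ln\frac{F_G(\lambda,V)}\lambda\sim c(V)\,\lambda.
\]
\end{theorem}
\end{mdframed}

\begin{remark}[The constant]\label{rem:constant}
Since $1\le\tau\le\frac\pi2$, we have
\begin{equation}\label{eq:cbounds}
 \frac{\pi}{4\sqrt{V-1}}\le c(V)\le\frac{\pi^2}{8\sqrt{V-1}}.
\end{equation}
Differentiation shows that the minimizer in \eqref{eq:c} is the unique
$\theta\in(0,\frac\pi2)$ with $\sin\theta\,(\sin\theta-\theta\cos\theta)=1/V$, and
then $c(V)=\frac\pi4\sqrt{\theta(\tan\theta-\theta)}$. The upper bound in
\eqref{eq:cbounds} is asymptotically exact as $V\downarrow1$, and the lower bound
as $V\to\infty$. For twice the number of observations, $c(2)\approx1.10$.
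\end{remark}

\begin{remark}[Three regimes]
If $\lambda$ is bounded, an arbitrarily small fixed surplus of observations buys
a Lebesgue constant that is bounded uniformly in $m$. If $\lambda=O(\log m)$, then
for each $\delta\in(0,1)$ a factor $V=O(\delta^{-2})$ lowers the benchmark
$\sqrt m$ to $O(m^\delta\log m)$. Finally, $V=1+\lambda^2$ gives
$\Lambda(L)\le31\lambda$, and by part (ii) no $V=o(\lambda^2)$ guarantees
$\Lambda(L)=O(\lambda)$.
\end{remark}

Dropping linearity does not help as long as the bias has to obey a Lebesgue
inequality. This follows from the usual Cram\'er--Rao linearization.

\begin{prop}[Nonlinear estimators]\label{prop:nonlinear}
Fix $x_1,\dots,x_n$ and let $\xi$ be standard Gaussian. Let
$\Psi\colon\R^n\to\Phi$ be measurable with
$\E\norm{\Psi(\xi)}_\infty^2<\infty$ and
\[
 \norm{\E\,\Psi(f(X)+\xi)-f}_\infty\le B\,\mathcal E_\Phi[f]
 \qquad\text{for all }f\in C(\X;\R).
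\]
Then there is a regression operator $L$ at the same points with
$\Lambda(L)\le B+1$ and $LL^\T\preceq\Cov\Psi(\xi)$.
\end{prop}

\section{Stabilizing generalized least squares}\label{sec:upper}

The upper bound is a special case of a finite sample statement. Suppose we are
given $n$ observations whose noise has an invertible covariance matrix $\Sigma$.
Let $\Omega=\Sigma^{-1}$, let $\mathbf X\in\R^{n\times m}$ be the matrix with rows
$\phi(x_i)^\T$, and assume that $J\coloneqq\mathbf X^\T\Omega\mathbf X$ is
invertible. The generalized least squares (GLS) estimator
$\beta_{\mathrm{GLS}}=J^{-1}\mathbf X^\T\Omega y$ has covariance $J^{-1}$, but its
Lebesgue constant may be arbitrarily large. The correlations enter our bound only
through the quantity
\[
 A(\Omega)\coloneqq\Bigl(\frac1n\sum_{i,l=1}^n\abs{\Omega_{il}}\Bigr)^{1/2}
\]
from the leverage bounds of \citet{benning}. It equals one for white noise.

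\begin{mdframed}
\begin{theorem}[Stabilized GLS]\label{thm:gls}
Let $L_0$ be a regression operator at $z_1,\dots,z_{n_0}$ with
$\Lambda(L_0)\le\lambda$. Assume that further observations can be taken at these
points, with white noise that is uncorrelated with the given data. For every
$\alpha\in(0,1]$ and $n'>0$ there is a regression operator $L$ that uses the $n$
given observations and at most $n'+n_0$ further ones, has covariance
$\preceq\alpha^{-1}J^{-1}$, and satisfies
\[
 \Lambda(L)\le4.4\,(\lambda+1)\exp\Bigl(\frac\pi4\arcsin(\sqrt\alpha)\,
 \lambda\,A(\Omega)\sqrt{\frac n{n'}}\Bigr).
\]
\end{theorem}
\end{mdframed}

For $\alpha=1$ no precision is lost at all. To see where the exponent comes from,
let $\beta_0$ be the pilot estimate that $L_0$ computes from the further
observations, and let $C$ be its covariance. We use the mixture
\[
 p(K)\,\beta_0+(I-p(K))\,\beta_{\mathrm{GLS}},\qquad K=\alpha CJ,
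\]
where $p$ is a power series. The condition $p(0)=1$ cancels the unstable factor
$J^{-1}$ in $\beta_{\mathrm{GLS}}$. The covariance depends on the values of $p$ on
the spectrum of $K$, which is real. Our bound on the Lebesgue constant depends on
the size of $p$ on a complex disc. In terms of $h(s)=p(s^2)$, the covariance
requirement takes the following form.

\begin{definition}[Admissible filter]
Let $\alpha\in[0,1]$. A function $h$ is \emph{$\alpha$-admissible} on an interval
around zero if it is real there, $h(0)=1$, and
\[
 \alpha\,(1-h(s))^2+s^2h(s)^2\le1\qquad\text{for all $s$ in the interval.}
\]
\end{definition}

On the whole real line, the admissible filter of slowest growth is explicit.

\begin{lemma}[Extremal entire filter]\label{lem:entire}
Let $\alpha\in[0,1]$ and $\tau=\tau(\alpha)$. Define the even entire function
\[
 H(s)\coloneqq\alpha\,\frac{1-\cos\tau z}{z^2}+\sqrt{1-\alpha}\,\frac{\sin\tau z}z,
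 \qquad z^2=s^2+\alpha.
\]
\begin{enumerate}[label=(\roman*),nosep]
\item $H$ is $\alpha$-admissible on $\R$, and
$\abs{sH(s)}\le e^{\tau\abs{\Im s}}$ on $\mathbb C$.
\item If $h$ is even, entire and $\alpha$-admissible on $\R$, and
$\abs{sh(s)}\le e^{\tau'\abs{\Im s}}$ on $\mathbb C$, then $\tau'\ge\tau$.
\end{enumerate}
\end{lemma}

The map $s\mapsto R\artanh(s/R)$ sends the disc of radius $R$ onto a strip of
half-width $\frac\pi4R$. This accounts for the factor $\frac\pi4$ in $c(V)$.

\begin{lemma}[Filters on a disc]\label{lem:disc}\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item For $\alpha\in[0,1]$ and $R>0$ there is a real power series
$h(s)=\sum_{j\ge0}p_js^{2j}$ that is $\alpha$-admissible on $[-R,R]$ and satisfies
$\sum_j\abs{p_j}R^{2j}\le4.4\,e^{\frac\pi4\tau(\alpha)R}$.
\item For $\epsilon\in(0,1)$ there is $R_\epsilon$ with the following property.
If $R\ge R_\epsilon$, $\alpha\in[0,1]$, and $h$ is holomorphic on $\{\abs s<R\}$
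and $\alpha$-admissible on $(-R,R)$, then
\[
 \sup_{\abs s<R}\abs{sh(s)}\ge e^{(1-\epsilon)\frac\pi4\tau(\alpha)R}.
\]
\end{enumerate}
\end{lemma}

\section{Lower bounds from the discrete cube}\label{sec:cube}

For the lower bound we need model spaces on which no regression operator does
better than a filter. Let $Q$ be the set of subsets of $\{1,\dots,d\}$, and call
two subsets neighbors if they differ in one element. Let $P\in\R^{Q\times Q}$ be
the matrix that averages over the $d$ neighbors.

\begin{definition}[Cube model]
Let $\lambda\ge1$, $0\le\gamma<\lambda$ and $T=\gamma I+(\lambda-\gamma)P$. The
\emph{cube model} $\Phi_{d,\lambda,\gamma}$ on $\X=Q\times\{0,1\}$ consists of the
functions
\[
 \varphi_\beta(q,0)=\beta_q,\qquad\varphi_\beta(q,1)=(T\beta)_q,\qquad\beta\in\R^Q.
\]
\end{definition}

This space has dimension $m=2^d$. Interpolation on the layer $Q\times\{0\}$ has
Lebesgue constant $\lambda$, so $\lambda(\Phi_{d,\lambda,\gamma})\le\lambda$.
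Observations on the other layer carry an amplified signal, but to use them one
has to invert $T$.

For $\omega\in\{\pm1\}^d$ write $\omega^q=\prod_{i\in q}\omega_i$. The vectors
$e_\omega=m^{-1/2}(\omega^q)_{q\in Q}$ form an orthonormal eigenbasis of $T$, with
eigenvalues
\[
 t(\omega)=\gamma+\frac{\lambda-\gamma}{d}\sum_{i=1}^d\omega_i.
\]
For a function $g(\omega)=\sum_q\hat g(q)\omega^q$, let
$\norm g_W\coloneqq\sum_q\abs{\hat g(q)}$ be its Wiener norm and let $\E g$ be its
mean over $\{\pm1\}^d$.

\begin{lemma}[Symbols of a regression operator]\label{lem:symbol}
Let $L$ be a regression operator for $\Phi_{d,\lambda,\gamma}$ that takes a
fraction $\eta$ of its observations in $Q\times\{1\}$. There are real functions
$h,g$ on $\{\pm1\}^d$ with
\[
 h+tg=1\qquad\text{and}\qquad\max\{\norm h_W,\norm g_W,\norm{th}_W\}\le\Lambda(L),
\]
such that
\[
 v\coloneqq\frac{t^2h^2}{1-\eta}+\frac{(1-h)^2}{\eta}
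\]
satisfies $\E v\le\Vmax(L)$. If $T$ is invertible and $\mu$ is uniform on
$Q\times\{1\}$, then also $v\le V_\mu(L)$ everywhere. A term of $v$ with
denominator zero has numerator zero and is omitted.
\end{lemma}

As $d\to\infty$, these symbols turn into holomorphic filters, and
Lemma~\ref{lem:disc}(ii) yields the lower bound of Theorem~\ref{thm:main}. If we
only control the maximal variance, the constraint on $v$ holds merely on average.
That is still enough for a strong obstruction.

\begin{mdframed}
\begin{theorem}[Trade-off for the maximal variance]\label{thm:max}
Let $d\ge2$ be even, $m=2^d$ and $\lambda\ge1$. Every regression operator $L$ for
$\Phi_{d,\lambda,0}$ satisfies
\[
 \sqrt{2d}\;\frac{\Lambda(L)}{\sqrt m}+3\,d^{5/4}\,\frac{\sqrt{\Vmax(L)}}{\lambda}\ge1.
\]
\end{theorem}
\end{mdframed}

Up to powers of $d=\log_2m$, an operator on this space must therefore have either
the Lebesgue constant $\sqrt m$ of the Kiefer--Wolfowitz bound or the variance
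inflation $\lambda^2$ of the Lewis bound. To express the loss in terms of the
dimension alone, define
\[
 \Gamma(m)\coloneqq\sup_{\dim\Phi=m}\;\inf_L\;
 \max\Bigl\{\frac{\Lambda(L)}{\lambda(\Phi)},\sqrt{\Vmax(L)}\Bigr\}.
\]
The two entries compare the Lebesgue constant and the maximal standard deviation
of $L$ with their separate optima.

\begin{corollary}[Fourth root law]\label{cor:quarter}
There are absolute constants $c_1,c_2>0$ such that for $m\ge4$
\[
 c_1\,\frac{m^{1/4}}{(\ln m)^{7/8}}\le\Gamma(m)\le c_2\,\frac{m^{1/4}}{(\ln m)^{1/2}}.
\]
\end{corollary}

\begin{remark}[What remains open]\label{rem:gap}
Define $F_{\max}(\lambda,V)$ like $F(\lambda,V)$, but with the constraint
$\Vmax(L)\le V$. Apply Theorem~\ref{thm:max} with the largest even $d$ such that
$6d^{5/4}\sqrt V\le\lambda$. It gives $F_{\max}(\lambda,V)\ge2^{d/2}/\sqrt{8d}$.
For large $\lambda/\sqrt V$ and an absolute constant $c_3>0$, we therefore have
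\[
 \exp\bigl(c_3(\lambda/\sqrt V)^{4/5}\bigr)\le F_{\max}(\lambda,V)
 \le9\lambda\,e^{c(V)\lambda}.
\]
So the price is superpolynomial in $\lambda$ for this weaker criterion too. We do
not know the correct exponent between $\frac45$ and $1$, nor the exact power of
the logarithm in Corollary~\ref{cor:quarter}.
\end{remark}

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{The extremal problem}

\subsubsection{Proof of Lemma~\ref{lem:entire}: Extremal entire filter}

For real $s$ let $z=\sqrt{s^2+\alpha}$ and $\rho=\sqrt{\alpha^2+(1-\alpha)z^2}$.
Expanding both sides gives
\[
 z^2\bigl(\alpha(1-h)^2+s^2h^2-1\bigr)=(z^2h-\alpha)^2-\rho^2.
\]
The admissibility inequality is therefore equivalent to
\begin{equation}\label{eq:band}
 \abs{z^2h(s)-\alpha}\le\rho.
\end{equation}

\begin{steps}
\item \textbf{Part (i).}
We have $\alpha-z^2H=\alpha\cos\tau z-\sqrt{1-\alpha}\,z\sin\tau z$, so
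\eqref{eq:band} holds for $H$ by Cauchy--Schwarz. If $\alpha>0$, then at $s=0$ we
have $\sin\tau z=\sqrt\alpha=z$ and $\cos\tau z=\sqrt{1-\alpha}$, which gives
$H(0)=1$. If $\alpha=0$, then $H(s)=\sin(s)/s$. Thus $H$ is admissible. In
particular $sH(s)$ is bounded by one on $\R$. It is entire of exponential type at
most $\tau$, and any such function is bounded by $e^{\tau\abs{\Im s}}$ by the
Phragm\'en--Lindel\"of theorem \citep[Thm.~6.2.4]{boas}.

\item \textbf{Interpolation nodes.}
For part (ii), suppose that $\tau'<\tau$. Admissibility is preserved when
$\alpha$ decreases and $\tau(\alpha)$ is continuous, so we may assume $\alpha<1$.
Consider the even entire function
\[
 S(s)\coloneqq\sqrt{1-\alpha}\,\cos\tau z+\alpha\,\frac{\sin\tau z}z.
\]
For $s>0$ put $\vartheta(s)\coloneqq\tau z+\arg(\alpha+i\sqrt{1-\alpha}\,z)$,
where the argument lies in $(0,\frac\pi2]$. Then
\begin{equation}\label{eq:phase}
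 zS=\rho\sin\vartheta\qquad\text{and}\qquad\alpha-z^2H=\rho\cos\vartheta.
\end{equation}
The phase $\vartheta$ is continuous, strictly increasing and unbounded, and
$\vartheta(0+)=\arcsin\sqrt\alpha+\arccos\sqrt\alpha=\frac\pi2$. Hence for each
$j\ge1$ there is a unique $s_j>0$ with $\vartheta(s_j)=j\pi$. It satisfies
$S(s_j)=0$ and $s_j<j\pi/\tau$.

For complex $s$ of large modulus we can choose $z=s+O(1/\abs s)$, so that
\[
 S(s)=\sqrt{1-\alpha}\,\cos\tau s+O\bigl(e^{\tau\abs{\Im s}}/\abs s\bigr).
\]
The circles $\mathcal C_k=\{\abs s=k\pi/\tau\}$ keep a fixed distance from the
zeros of $\cos\tau s$, so $\abs{\cos\tau s}e^{-\tau\abs{\Im s}}$ is bounded below
on them. For large $k$ it follows that
\begin{equation}\label{eq:Slower}
 \abs{S(s)}\ge c'e^{\tau\abs{\Im s}}\quad\text{on }\mathcal C_k,
\end{equation}
with $c'>0$ independent of $k$. By Rouch\'e's theorem, $S$ has exactly $2k$ zeros
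inside $\mathcal C_k$. These must be $\pm s_1,\dots,\pm s_k$. So the points
$\pm s_j$ are the only zeros of $S$, and they are simple. Since $S>0$ on
$(0,s_1)$, the derivative $S'(s_j)$ has the sign $(-1)^j$.

\item \textbf{Residues.}
Let $\Delta=H-h$. By \eqref{eq:phase} and \eqref{eq:band}, at $s=s_j$ we have
\[
 (-1)^jz^2\Delta=-\rho-(-1)^j(z^2h-\alpha)\le0.
\]
The function $\Delta(s)/(sS(s))$ has no pole at zero, because $\Delta(0)=0$. At
both $s_j$ and $-s_j$ its residue is $\Delta(s_j)/(s_jS'(s_j))\le0$. The growth
bounds on $H$ and $h$, together with \eqref{eq:Slower}, give $\Delta/S=O(1/k)$ on
$\mathcal C_k$. The integral of $\Delta(s)/(sS(s))$ over $\mathcal C_k$ therefore
tends to zero. As all residues have the same sign, they all vanish.

Thus $\Delta/S$ is entire and tends to zero uniformly on the circles
$\mathcal C_k$, so $h=H$. But $yH(iy)\sim\frac12\sqrt{1-\alpha}\,e^{\tau y}$ as
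$y\to\infty$, which contradicts $\tau'<\tau$. \qed
\end{steps}

\subsubsection{Proof of Lemma~\ref{lem:disc}: Filters on a disc}

Let $\sigma_r(s)\coloneqq r\artanh(s/r)$. This odd function maps $\{\abs s<r\}$
conformally onto $\{\abs{\Im\sigma}<\frac\pi4r\}$. On $(-r,r)$ it is real with
$\abs{\sigma_r(s)}\ge\abs s$. On the open upper half of the boundary circle its
imaginary part is $\frac\pi4r$.

\begin{steps}
\item \textbf{Part (i).}
Let $r=R+1$, $\tau=\tau(\alpha)$ and $h=H\circ\sigma_r$. This function is even
and has real Taylor coefficients. It is $\alpha$-admissible on $(-r,r)$, because
$H$ is admissible and $s^2\le\sigma_r(s)^2$. At points of the closed strip with
$\abs\sigma\ge\frac\pi4r$, Lemma~\ref{lem:entire}(i) gives
\[
 \abs{H(\sigma)}\le M\coloneqq\tfrac4{\pi r}\,e^{\frac\pi4\tau r}.
\]
By the maximum principle the same bound holds for $\abs\sigma<\frac\pi4r$. Hence
$\abs h\le M$ on the disc of radius $r$, and Parseval's identity gives
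$\sum_jp_j^2r^{4j}\le M^2$. By Cauchy--Schwarz and $1-(R/r)^4\ge1/r$,
\[
 \sum_j\abs{p_j}R^{2j}\le M\sqrt r
 \le\tfrac4\pi e^{\pi^2/8}\,e^{\frac\pi4\tau R}\le4.4\,e^{\frac\pi4\tau R}.
\]

\item \textbf{Part (ii).}
Suppose that the claim fails for some $\epsilon$. Then there are counterexamples
$h_k$ with $R_k\to\infty$ and, after passing to a subsequence,
$\alpha_k\to\alpha$. By convexity we may replace each $h_k$ by its even part. Put
$\tau_k=(1-\epsilon)\tau(\alpha_k)$.

On the upper half-disc, $\ln\abs{sh_k(s)}$ is subharmonic and at most
$\frac\pi4\tau_kR_k$. On the diameter it is at most zero, by admissibility. The
bounded harmonic function $\tau_k\Im\sigma_{R_k}$ takes exactly these values on
the arc and on the diameter, except at the two corners. The maximum principle for
subharmonic functions that are bounded above allows finitely many exceptional
boundary points. With the same argument on the lower half-disc, we get
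\[
 \abs{sh_k(s)}\le\exp\bigl(\tau_k\abs{\Im\sigma_{R_k}(s)}\bigr),\qquad\abs s<R_k.
\]
Since $\sigma_{R_k}(s)\to s$ locally uniformly, the $h_k$ are eventually bounded
on every fixed circle around zero, and hence inside it. By Montel's theorem a
subsequence converges locally uniformly to an even entire function $h$. This limit
is $\alpha$-admissible on $\R$ and satisfies
$\abs{sh(s)}\le e^{(1-\epsilon)\tau(\alpha)\abs{\Im s}}$, contrary to
Lemma~\ref{lem:entire}(ii). \qed
\end{steps}

\subsection{Upper bounds}

\subsubsection{Proof of Theorem~\ref{thm:gls}: Stabilized GLS}

All operator norms in this proof refer to the maximum norm on data vectors and
the sup-norm on $\Phi$. In particular $\norm{\mathbf X}\le1$ and
$\norm{L_0}\le\lambda$.

\begin{steps}
\item \textbf{Allocation of the further observations.}
Every row of $Z\coloneqq\mathbf XL_0\in\R^{n\times n_0}$ has $1$-norm at most
$\lambda$. Define
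\[
 q_j\coloneqq\sum_{i,l=1}^n\abs{Z_{ij}}\abs{\Omega_{il}},\qquad
 \kappa\coloneqq\frac{\lambda nA(\Omega)^2}{n'},\qquad
 \nu_j\coloneqq\lfloor q_j/\kappa\rfloor+1.
\]
Since $\sum_jq_j\le\lambda nA(\Omega)^2$, we have $\sum_j\nu_j\le n'+n_0$. Take
$\nu_j$ observations at $z_j$ and let $\bar y\in\R^{n_0}$ be the vector of their
averages. The pilot estimate $\beta_0=L_0\bar y$ has covariance $C=L_0DL_0^\T$,
where $D=\diag(1/\nu_j)$.

Row $j$ of $DZ^\T\Omega$ has $1$-norm at most $q_j/\nu_j\le\kappa$. Hence the
operators
\[
 U\coloneqq\alpha C\mathbf X^\T\Omega=\alpha L_0\,DZ^\T\Omega
 \qquad\text{and}\qquad K\coloneqq U\mathbf X=\alpha CJ
\]
both have norm at most $\alpha\lambda\kappa=R^2$, where
$R\coloneqq\sqrt\alpha\,\lambda A(\Omega)\sqrt{n/n'}$.

\item \textbf{The estimator and its Lebesgue constant.}
Take the coefficients $p_j$ from Lemma~\ref{lem:disc}(i), and put
$p(u)=\sum_jp_ju^j$ and $W=\sum_j\abs{p_j}R^{2j}$. Note that $p_0=1$. Define
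\[
 L(y,\bar y)\coloneqq p(K)L_0\bar y-\sum_{j\ge1}p_jK^{j-1}Uy.
\]
Both series converge absolutely. For noiseless data from $\beta\in\Phi$ we have
$L_0\bar y=\beta$ and $Uy=K\beta$, so the output is
$p(K)\beta-(p(K)-I)\beta=\beta$. Thus $L$, regarded as a function of the
individual observations, is a regression operator. Averaging does not increase
the maximum norm, so $\Lambda(L)\le\lambda W+W$. Since
$\tau(\alpha)\sqrt\alpha=\arcsin\sqrt\alpha$, the bound on $W$ from
Lemma~\ref{lem:disc}(i) is the claimed bound on $\Lambda(L)$.

\item \textbf{Covariance.}
From $Uy=K\beta_{\mathrm{GLS}}$ we get
$L(y,\bar y)=p(K)\beta_0+(I-p(K))\beta_{\mathrm{GLS}}$. The two estimates are
uncorrelated, so the covariance of $L$ is
\[
 C_L=p(K)\,C\,p(K)^\T+(I-p(K))\,J^{-1}(I-p(K))^\T.
\]
The matrix $\tilde K\coloneqq J^{1/2}KJ^{-1/2}=\alpha J^{1/2}CJ^{1/2}$ is positive
semi-definite and similar to $K$. Its eigenvalues therefore lie in $[0,R^2]$.
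Admissibility of $s\mapsto p(s^2)$ on $[-R,R]$ now gives
\[
 \alpha J^{1/2}C_LJ^{1/2}=\tilde K\,p(\tilde K)^2+\alpha\,(I-p(\tilde K))^2\preceq I.
\]
This means $C_L\preceq\alpha^{-1}J^{-1}$. \qed
\end{steps}

\subsubsection{Proof of Theorem~\ref{thm:main}(i): Upper bound}

Let $a\in[1,V)$ attain the minimum in \eqref{eq:c}. For $\delta>0$ choose a
regression operator $L_0$ with $\Lambda(L_0)\le\lambda+\delta$, and let $n_0$ be
its number of points. Given a total of $n$ observations, put $k=n/V$ and observe
each support point $x$ of $\mu$ exactly $\lceil ak\mu(x)\rceil$ times. This uses
$n_1=ak+O(1)$ observations and gives $J\succeq akG_\mu$.

Apply Theorem~\ref{thm:gls} to these $n_1$ observations, with $\Omega=I$,
$\alpha=1/a$ and $n'=n-n_1-n_0$, which is positive for large $n$. After padding
with unused observations, the resulting operator has exactly $n$ observations and
\[
 nLL^\T\preceq naJ^{-1}\preceq VG_\mu^{-1}.
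\]
As $n\to\infty$ we have $n_1/n'\to a/(V-a)$, so the bound on $\Lambda(L)$
converges to $4.4(\lambda+\delta+1)e^{c(V)(\lambda+\delta)}$. Since $\lambda\ge1$,
this is less than $9\lambda e^{c(V)\lambda}$ for small $\delta$. \qed

\subsection{Lower bounds}

\subsubsection{Proof of Lemma~\ref{lem:symbol}: Symbols of a regression operator}

We use the coordinates $\beta$, so the values of the Lagrange function are the
rows of $L$ and of $TL$. For $k\in\{0,1\}$, let $E_k\in\R^{n\times Q}$ have the
entry one in position $(i,q)$ if $x_i=(q,k)$, and zero otherwise. Since $L$
reproduces the model, $L(E_0+E_1T)=I$. The functions
\[
 h(\omega)\coloneqq e_\omega^\T LE_0e_\omega\qquad\text{and}\qquad
 g(\omega)\coloneqq e_\omega^\T LE_1e_\omega
\]
therefore satisfy $h+tg=1$.

For any matrix $M\in\R^{Q\times Q}$ we have
$e_\omega^\T Me_\omega=\frac1m\sum_{q,q'}M_{qq'}\,\omega^{q\triangle q'}$. The
Wiener norm of this function is at most the largest $1$-norm of a row of $M$. The
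choices $M=LE_0$, $LE_1$ and $TLE_0$ give the bounds on $h$, $g$ and $th$.

The vectors $E_0e_\omega$ and $E_1e_\omega$ are orthogonal, with squared lengths
$(1-\eta)n/m$ and $\eta n/m$. In particular $h=0$ if $\eta=1$, and $g=0$ if
$\eta=0$. Apply Bessel's inequality to the vector
$L^\T Te_\omega=t(\omega)L^\T e_\omega$ and use $tg=1-h$. This gives
\[
 v(\omega)\le\frac nm\,e_\omega^\T TLL^\T Te_\omega.
\]
Averaging over $\omega$ yields $\E v\le\frac n{m^2}\tr(TLL^\T T)\le\Vmax(L)$. For
the uniform design on $Q\times\{1\}$ we have $G_\mu=T^2/m$. Hence
$\frac nmTLL^\T T\preceq V_\mu(L)I$, and so $v\le V_\mu(L)$. \qed

\subsubsection{Proof of Theorem~\ref{thm:main}(ii): Lower bound}

Fix $\epsilon\in(0,\frac13)$, $V>1$ and $\lambda\ge C\sqrt V$, where $C\ge8$ will
depend only on $\epsilon$. By part (i), $F_G\coloneqq F_G(\lambda,V)$ is finite.
We use the models $\Phi_{d,\lambda,2}$ with the uniform measure $\mu$ on
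$Q\times\{1\}$, and let $d\to\infty$ with $\lambda$ and $V$ fixed.

\begin{steps}
\item \textbf{The design is $G$-optimal for infinitely many $d$.}
If $\omega$ has $j$ negative entries, then
$t(\omega)=\frac{2(\lambda-2)}d(d\zeta-j)$ with
$\zeta=\frac\lambda{2(\lambda-2)}\in(\frac12,1)$. Put
$\delta=\frac12\dist(\zeta,\mathbb Z)>0$. Of any two consecutive values of $d$,
at least one satisfies $\dist(d\zeta,\mathbb Z)\ge\delta$. For these $d$ we have
$\abs t\ge\delta/d$, so $T$ is invertible. By Hoeffding's inequality, the set
$\{t<\frac32\}$ has uniform probability at most $e^{-d/(8\lambda^2)}$. Thus
\[
 \E\,t^{-2}\le\tfrac49+(d/\delta)^2e^{-d/(8\lambda^2)}\le1
\]
for infinitely many $d$. Since $G_\mu^{-1}=mT^{-2}$, the function
$\phi^\T G_\mu^{-1}\phi$ equals $m$ on $Q\times\{1\}$ and $m\,\E\,t^{-2}\le m$ on
$Q\times\{0\}$. So $\mu$ is $G$-optimal.

For each such $d$ choose $L_d$ with $V_\mu(L_d)\le V$ and
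$\Lambda(L_d)\le F_G+1/d$. Let $h_d$, $g_d$ and $\eta_d$ be given by
Lemma~\ref{lem:symbol}. Along a subsequence, $V\eta_d\to a\in[0,V]$. Put $b=V-a$.
For any $a'>a$ and $b'>b$ we then have, for large $d$,
\begin{equation}\label{eq:cubeconstraint}
 \frac{(th_d)^2}{b'}+\frac{(1-h_d)^2}{a'}\le1\qquad\text{on }\{\pm1\}^d.
\end{equation}

\item \textbf{Passing to a holomorphic function.}
For a function $f$ on $\{\pm1\}^d$ define the polynomial
\[
 f^\flat(z)\coloneqq\sum_q\hat f(q)\,u^{\#q},\qquad u=\frac{z-2}{\lambda-2}.
\]
On the disc $\mathbb D=\{\abs{z-2}<\lambda-2\}$ we have
$\abs{f^\flat}\le\norm f_W$. For real $z\in(4-\lambda,\lambda)$, the value
$f^\flat(z)$ is the expectation of $f$ under independent signs with mean $u$.
Under this law, $t$ has mean $z$ and variance at most $\lambda^2/d$. Therefore
\begin{equation}\label{eq:multiplicative}
 \abs{(tf)^\flat(z)-zf^\flat(z)}\le\lambda\norm f_W/\sqrt d,
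 \qquad z\in(4-\lambda,\lambda).
\end{equation}
By Montel's theorem, along a further subsequence $h_d^\flat$, $g_d^\flat$ and
$(th_d)^\flat$ converge locally uniformly on $\mathbb D$ to holomorphic functions
$h$, $g$ and $\psi$. These are bounded by $F_G$ and real on the real axis. By
\eqref{eq:multiplicative} and $h_d+tg_d=1$, we have $\psi=zh$ and $h+zg=1$ on the
real diameter, and hence on $\mathbb D$. Since $\mathbb D$ contains
$\{\abs z<\lambda-4\}$, we obtain
\begin{equation}\label{eq:limit}
 h(0)=1\qquad\text{and}\qquad\sup_{\abs z<\lambda-4}\abs{zh(z)}\le F_G.
\end{equation}
Take expectations in \eqref{eq:cubeconstraint} under the same product laws and
apply Jensen's inequality. In the limit we get, for all $a'>a$ and $b'>b$,
\begin{equation}\label{eq:limitconstraint}
 \frac{z^2h(z)^2}{b'}+\frac{(1-h(z))^2}{a'}\le1,\qquad z\in(4-\lambda,\lambda).
\end{equation}

\item \textbf{The limiting allocation.}
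If $b=0$, then \eqref{eq:limitconstraint} forces $h\equiv0$, contrary to
$h(0)=1$. So $b>0$. Applying Cauchy--Schwarz to $1=h+(1-h)$ and using
\eqref{eq:limitconstraint}, we get $1\le a'+b'/z^2$ for $0<z<\lambda$. Hence
$a\ge1-b/\lambda^2$. The number $a_+\coloneqq\max\{a,1\}\in[1,V)$ therefore
satisfies $a_+\le a+b/\lambda^2$, that is
\begin{equation}\label{eq:budget}
 b\,(1-\lambda^{-2})\le V-a_+.
\end{equation}

\item \textbf{Conclusion.}
Put $\alpha=1/a_+$ and $R=(\lambda-4)/\sqrt b$. Since $b\le V$, we have
$R\ge C-4$. By \eqref{eq:limit} and \eqref{eq:limitconstraint}, the function
$s\mapsto h(\sqrt b\,s)$ is holomorphic on $\{\abs s<R\}$ and $\alpha$-admissible
on $(-R,R)$. For large $C$, Lemma~\ref{lem:disc}(ii) and \eqref{eq:limit} give
\[
 F_G\ge\sqrt b\,e^{(1-\epsilon)\frac\pi4\tau(\alpha)R}
 \ge\frac\lambda{2R}\,e^{(1-\epsilon)\frac\pi4\tau(\alpha)R}
 \ge\lambda\,e^{(1-2\epsilon)\frac\pi4\tau(\alpha)R}.
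\]
By \eqref{eq:budget} and \eqref{eq:c},
\[
 \frac\pi4\tau(\alpha)R
 \ge(\lambda-4)\sqrt{1-\lambda^{-2}}\;\frac\pi4\frac{\tau(1/a_+)}{\sqrt{V-a_+}}
 \ge(\lambda-5)\,c(V).
\]
If also $C\ge5/\epsilon$, then $F_G\ge\lambda e^{(1-3\epsilon)c(V)\lambda}$. This
is the claim with $3\epsilon$ in place of $\epsilon$. The final assertion of the
theorem follows from parts (i) and (ii), because
$c(V)\lambda\ge\frac\pi4\lambda/\sqrt V\to\infty$ by \eqref{eq:cbounds}. \qed
\end{steps}

\subsubsection{Proof of Proposition~\ref{prop:nonlinear}: Nonlinear estimators}

Let $M=\E[\Psi(\xi)\xi^\T]$. For $w\in\R^n$ we have
\[
 \E\,\Psi(sw+\xi)=\E\bigl[\Psi(\xi)\,e^{sw^\T\xi-s^2\abs w_2^2/2}\bigr].
\]
The exponential is differentiable in $s$ as an element of $L^2$, so the derivative
at $s=0$ is $Mw$. Now apply the assumption to the functions $sf$. For $f\in\Phi$
it gives $\E\,\Psi(sf(X)+\xi)=sf$, and hence $Mf(X)=f$. For general $f$ it gives
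$\norm{\E\,\Psi(sf(X)+\xi)}_\infty\le(B+1)\abs s\norm f_\infty$, and hence
$\norm{Mf(X)}_\infty\le(B+1)\norm f_\infty$.

Let $\Pi$ be the orthogonal projection of $\R^n$ that averages over repeated
points. Then $L=M\Pi$ is a regression operator. By Tietze's theorem, every $\Pi y$
equals $f(X)$ for some continuous $f$ with $\norm f_\infty\le\abs y_\infty$. So
$\Lambda(L)\le B+1$. The $\xi_i$ are centered and orthonormal, so Bessel's
inequality gives $LL^\T\preceq MM^\T\preceq\Cov\Psi(\xi)$. \qed

\subsection{The maximal variance}

\subsubsection{Proof of Theorem~\ref{thm:max}: Trade-off for the maximal variance}

Write $d=2N$, $\Lambda=\Lambda(L)$, $V=\Vmax(L)$ and $S(\omega)=\sum_i\omega_i$,
so that $t=\lambda S/d$. The function $h$ of Lemma~\ref{lem:symbol} satisfies
\[
 h=1\text{ on }\{S=0\},\qquad\norm h_W\le\Lambda,\qquad
 \E[S^2h^2]\le d^2V/\lambda^2.
\]
Let $h_j=\sum_{\#q=j}\hat h(q)$, and define $u_0,\dots,u_N$ by
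$h_{2i}=(-1)^i\binom Niu_i$. We show that some $u_i$ is small, that some $u_i$ is
large, and that the sequence varies slowly. We use the standard facts that
$b_i\coloneqq4^{-i}\binom{2i}i$ satisfies $\sum_{i=0}^Nb_ib_{N-i}=1$, and that
$\frac1{2\sqrt i}\le b_i\le\frac1{\sqrt{\pi i}}$ for $i\ge1$.

\begin{steps}
\item \textbf{A small term.}
Since $\sum_i\binom Ni\abs{u_i}\le\Lambda$ and $2^N=\sqrt m$, we have
$\min_i\abs{u_i}\le\Lambda/\sqrt m$.

\item \textbf{A large term.}
On $\{S=0\}$ we have $\prod_i(1+x\omega_i)=(1-x^2)^N$. By symmetry, the mean of
$\omega^q$ over this set is zero if $\#q$ is odd, and it is
$(-1)^i\binom Ni/\binom{2N}{2i}$ if $\#q=2i$. Averaging $h=1$ over $\{S=0\}$ gives
\[
 1=\sum_{i=0}^Nw_iu_i,\qquad
 w_i\coloneqq\frac{\binom Ni^2}{\binom{2N}{2i}}=\frac{b_ib_{N-i}}{b_N}.
\]
As $\sum_iw_i=1/b_N$, it follows that $\max_iu_i\ge b_N\ge1/\sqrt{2d}$.

\item \textbf{Slow variation.}
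Multiplication by $S$ turns a monomial of degree $j$ into $j$ monomials of degree
$j-1$ and $d-j$ monomials of degree $j+1$. For $0\le i<N$, the coefficients of
$Sh$ in degree $2i+1$ therefore sum to
\[
 (d-2i)h_{2i}+(2i+2)h_{2i+2}=(-1)^i\,2(N-i)\tbinom Ni(u_i-u_{i+1}).
\]
There are $\binom{2N}{2i+1}$ such coefficients. Cauchy--Schwarz and Parseval's
identity give
\[
 \sum_{i=0}^{N-1}\kappa_i(u_i-u_{i+1})^2\le\frac{d^2V}{\lambda^2},\qquad
 \kappa_i\coloneqq\frac{4(N-i)^2\binom Ni^2}{\binom{2N}{2i+1}}
 =4(i+\tfrac12)(N-i)\,w_i.
\]
The bound $b_i\ge\frac12(i+\frac12)^{-1/2}$ also holds for $i=0$. Together with
the bounds on $b_{N-i}$ and $b_N$, it yields
$\kappa_i\ge\sqrt{\pi N(i+\frac12)(N-i)}$. The midpoint rule underestimates the
integral of a convex function, so
\[
 \sum_{i=0}^{N-1}\frac1{\kappa_i}
 \le\frac1{\sqrt{\pi N}}\int_0^N\frac{dx}{\sqrt{x(N-x)}}=\sqrt{\frac{2\pi}d}.
\]
Another application of Cauchy--Schwarz gives
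$\sum_i\abs{u_i-u_{i+1}}\le(2\pi)^{1/4}d^{3/4}\sqrt V/\lambda$.
\end{steps}
The three steps together show that
\[
 \frac1{\sqrt{2d}}\le\frac\Lambda{\sqrt m}+(2\pi)^{1/4}d^{3/4}\frac{\sqrt V}\lambda.
\]
The claim follows since $\sqrt2\,(2\pi)^{1/4}\le3$. \qed

\subsubsection{Proof of Corollary~\ref{cor:quarter}: Fourth root law}

\begin{steps}
\item \textbf{Upper bound.}
Let $\lambda=\lambda(\Phi)$ and let $\mu$ be $G$-optimal. If
$\lambda\ge m^{1/4}\sqrt{\ln m}$, the operator of Remark~\ref{rem:benchmark} has
$\Lambda(L)/\lambda\le m^{1/4}/\sqrt{\ln m}$, and $\Vmax(L)\le2$ for large $k$.
Otherwise apply Theorem~\ref{thm:main}(i) with $V=1+(10\lambda/\ln m)^2$. By
\eqref{eq:cbounds} we have $c(V)\lambda\le\frac18\ln m$, so
\[
 \Lambda(L)/\lambda\le9m^{1/8}\qquad\text{and}\qquad
 \sqrt{\Vmax(L)}\le1+10\,m^{1/4}/\sqrt{\ln m}.
\]
In both cases the two ratios are $O(m^{1/4}/\sqrt{\ln m})$.

\item \textbf{Lower bound.}
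Choose an even $d\ge2$ with $m/4<2^d\le m$, and put $\lambda=2^{d/4}d^{3/8}$. Add
$m-2^d$ isolated points to the domain of $\Phi_{d,\lambda,0}$. Let $\Phi$ be
spanned by their indicators and by the cube model, extended by zero. Then
$\dim\Phi=m$ and $\lambda(\Phi)\le\lambda$.

Let $L$ be a regression operator for $\Phi$, and let $r$ be the larger of
$\Lambda(L)/\lambda(\Phi)$ and $\sqrt{\Vmax(L)}$. Replace the observations at the
new points by zero and restrict the output to $Q\times\{0,1\}$. This gives a
regression operator $L'$ for $\Phi_{d,\lambda,0}$ with $\Lambda(L')\le r\lambda$
and $\Vmax(L')\le4r^2$. By Theorem~\ref{thm:max},
\[
 1\le r\Bigl(\frac{\sqrt{2d}\,\lambda}{2^{d/2}}+\frac{6d^{5/4}}\lambda\Bigr)
 =(6+\sqrt2)\,r\,d^{7/8}\,2^{-d/4}.
\]
Since $2^d>m/4$ and $d\le\log_2m$, this is the claimed bound. \qed
\end{steps}

\end{document}
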